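# Error-Correction Capability of the Subcodes of Reed–Muller Codes of Fixed Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider arbitrary linear subcodes of the binary Reed–Muller codes of a fixed order, with dimension tending to infinity. We determine to first order how far below half the length lie two quantities: the limit between correctable and uncorrectable errors, and the distance from a random word to the code. Both are given by the weight hierarchy, and they agree exactly when no subcode is asymptotically denser than the code itself. In particular the extended cyclic subcodes are asymptotically optimal.

## 1 Introduction

Let $RM(n,r)$ be the code of length $N=2^n$ formed by the Boolean functions of degree at most $r$ in $n$ variables. The order $r\ge 1$ is fixed throughout. For a code of dimension $k$ we put
$$\lambda=\sqrt{2Nk\ln 2}.$$

For $RM(n,r)$, the number $N/2-\lambda/2$ occurs in two problems. It is, to first order in $\lambda$, the weight up to which maximum likelihood decoding corrects almost all errors (Sidel'nikov and Pershakov [SP]; Helleseth, Kløve and Levenshtein [HKL] for $r\le2$; Dib and Rodier [DR]). It is also the distance from almost every Boolean function to the code (Schmidt [Sc], completing work of Carlet, Dib, Rodier and others). Dib and Rodier draw attention to this coincidence. We ask what becomes of the two quantities when $RM(n,r)$ is replaced by an arbitrary linear subcode, and when they still coincide.

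The proofs in [DR] and [Sc] rest on the theorem of Kaufman, Lovett and Porat [KLP], by which only $2^{O(n^{r-1})}$ words have a relative weight differing from $1/2$ by a given constant. This says nothing about a subcode of dimension $O(n^{r-1})$, and such a subcode can have many unbalanced words. For instance $RM(n,1)+x_1RM(n,1)$ has more than $2^{k/2}$ words of weight $N/4$.

Later work goes in other directions. Capacity theorems for the full Reed–Muller codes are known for $r=o(n)$ [ASW], for $r\le n/70$ [SS], and at constant rate [RP, AS]. They use the derivatives or the symmetry of the full code. For general linear codes, Samorodnitsky [Sa] bounds the weight distribution by the ranks of random sets of coordinates, which gives decoding results away from capacity [HSS]. The supports of subcodes are used for erasures in [PSZ]. To our knowledge none of these results determines either quantity for an arbitrary subcode.

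We determine both for every sequence of linear subcodes with $k\to\infty$. Choose an information set at random, in such a way that the probabilities $p(x)$ that it contains the coordinate $x$ are as equal as possible. For almost every error $e$ of weight $(1-b)N/2$, where $0\le b\le1$, we show that
$$N-2\,d(e,C)=\sum_x\max\Big(b,\sqrt{2p(x)\ln2}\Big)+o(\lambda).\tag{1}$$
The distance of a random word corresponds to $b=0$. The decoding limit is the value of $b$ at which the maximum equals $b$ for all $x$.

The main step is a structure theorem. Any subcode of large dimension is covered by $2^{o(k)}$ cosets of smaller subcodes, in such a way that each word is nearly balanced wherever its coset leaves it undetermined. Recovering an unbalanced polynomial from a few derivatives is an idea of Bogdanov and Viola [BV] and of [KLP]. In a subcode, however, one derivative may carry almost all the information of the word, and we need an induction on the order to get round this. Formula (1) resembles the ground state of the generalized random energy model [De, BK], and Lemma 3 below is the usual upper bound for that model.

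## 2 Presentation

Let $V=\mathbb F_2^n$, with uniform probability $\mu$ and mean $\mathbb E_x$. We write $\chi_g=(-1)^g$ and $\langle z,z'\rangle=\sum_x z_xz'_x$.

Let $A$ be an affine space of Boolean functions. We denote by $Z(A)$ the set of points where all its members agree, and by $S(A)$ the complement. For $Y\subset V$, let $\rho_A(Y)$ be the dimension of the restriction of $A$ to $Y$. This function is nondecreasing and subadditive.

### 2.1 Correctable and uncorrectable errors

Let $C\subset RM(n,r)$ be a linear code of dimension $k\geq1$. Its nonzero words have weight at least $2^{-r}N$. The decoder corrects one word of minimum weight in each coset. We call $\epsilon_C(t)$ the proportion of correctable errors among those of weight $t$. An error $e$ is *unambiguously correctable* if $d(e,0)<d(e,g)$ for all $g\in C-\{0\}$.

### 2.2 The profile of a code

An information set is a set of $k$ coordinates of rank $k$. Let $p$ be the point of least Euclidean norm in the convex hull of the indicator functions of the information sets. Put $p(Y)=\sum_{x\in Y}p(x)$, and define the *profile* $h$ by
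$$h(x)=\sqrt{Np(x)/k},\qquad h^*=\max_x h(x),\qquad \bar h=\mathbb E_x h(x).$$
Thus $\mathbb E_xh^2=1$. We also put $\beta_x=\sqrt{2p(x)\ln2}=h(x)\lambda/N$.

Fix an expression of $p$ as a convex combination, and call *used* the information sets with a positive coefficient. A *lower set* is a set of the form $\{x: p(x)\le s\}$. Let $d_j$ be the least size of the support of a subcode of dimension $j$, so that $(d_j)$ is the weight hierarchy [We]. The next lemma is in substance due to Fujishige [Fu].

**Lemma 1.**

(a) *For every $Y$, $p(Y)\le\rho_C(Y)$.*

(b) *If $U$ is a lower set and $I$ is used, then $I\cap U$ is an information set of the restriction of $C$ to $U$. Hence $p(U)=\rho_C(U)$.*

(c) *The sum $\Psi(s)$ of the $s$ largest values of $p$, interpolated linearly, is the least nondecreasing concave function $[0,N]\to[0,\infty)$ with $\Psi(d_j)\ge j$ for all $j$. In particular*
$$(h^*)^2=\max_{1\le j\le k}\frac{j/k}{d_j/N}.$$

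(d) *One has $\mu\{h=h^*\}\ge2^{-r}$ and $1\le h^*\le2^{r/2}$.*

*Proof.* For (a), average the inequality $|I\cap Y|\le\rho_C(Y)$.

By minimality, $p(I)\ge\langle p,p\rangle$ for every information set $I$. Averaging shows that equality holds for the used ones. If $I\cap U$ did not span $U$, we could exchange a point of $I-U$ for a point of $U$ and decrease $p(I)$. This proves (b).

A subcode $D$ satisfies $\dim D\le|I\cap S(D)|$ for every $I$, so $\dim D\le p(S(D))\le \Psi(|S(D)|)$. The vertices of the graph of $\Psi$ are the points $(|T|,p(T))$ with $V-T$ a lower set. By (b), the subcode vanishing outside such a set $T$ has dimension $p(T)$. This gives (c).

For $T=\{h=h^*\}$ this subcode is nonzero, so $\mu(T)\ge2^{-r}$. Then (d) follows from $\mathbb E_xh^2=1$. ∎

The distribution of $h$ therefore depends only on the weight hierarchy.

### 2.3 The probability

We consider any sequence of linear codes $C\subset RM(n,r)$ with $k\to\infty$. Since $k\le(n+1)^r$, we have
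$$\sqrt N=o(\lambda),\qquad N\max_x\beta_x^3\to0 .$$
Let $t$ be any sequence of integers in $[0,N/2]$, and let $P_t$ be the uniform probability on the errors of weight $t$. We put
$$b=1-2t/N,\qquad c=(N-2t)/\lambda .$$

An error $e$ with law $P_t$ can be coupled with a vector $z$ of independent signs of mean $b$, so that $\chi_e$ and $z$ differ in at most $\sqrt N$ places on average. It suffices to draw $z$ and correct its weight at random. With probability tending to 1 we then have, for all $g$ at once,
$$N-2d(e,g)=\langle z,\chi_g\rangle+o(\lambda).\tag{2}$$

We use two classical inequalities [Mc]. A centered variable $\xi$ with values in an interval of length 2 satisfies $\mathbb Ee^{s\xi}\le e^{s^2/2}$. If $M$ is a function of independent variables, and the variable of index $x$ can change $M$ by at most $2a_x$, then
$$P(M\ge\mathbb EM+s)\le\exp\Big(-s^2\Big/2\sum_x a_x^2\Big)\qquad(s\geq0).\tag{3}$$

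## 3 The results

The first two theorems hold under the assumptions of Section 2.3: $r$ is fixed and $k\to\infty$.

**Theorem 1.** *Let $\delta>0$ be fixed.*

(a) *If $c\ge h^*+\delta$, then $P_t(e\text{ is unambiguously correctable})\to1$.*

(b) *If $c\le h^*-\delta$, then $P_t\big(d(e,g)<d(e,0)\text{ for some }g\in C\big)\to1$.*

**Theorem 2.** *Under $P_t$,*
$$\frac{N-2d(e,C)}{\lambda}-\mathbb E_x\max\big(c,h(x)\big)\to0\quad\text{in probability.}$$
*For a uniformly random Boolean function $f$, $\ (N-2d(f,C))/\lambda-\bar h\to0$ in probability.*

The decoding limit is thus governed by the maximum of the profile, and the nonlinearity by its mean. Both theorems come from the following one.

**Theorem 3.** *Let $0<\alpha<1$ and $k\ge k_0(r,\alpha)$. Let $C\subset RM(n,r)$ be linear of dimension at most $k$, and let $\Phi$ be a set of at most $k$ functions $V\to[-1,1]$. There is a family $\mathcal B$ of at most $2^{\alpha k}$ affine subspaces of $C$ such that every $g\in C$ belongs to some $B\in\mathcal B$ with*
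$$\big|\mathbb E_x\,1_{S(B)}\,\phi\,\chi_g\big|\le\alpha\qquad\text{for all }\phi\in\Phi .$$

## 4 Proof of Theorem 3. The unbalanced words

Theorem 3 is a consequence of the following proposition.

**Proposition 1.** *Let $r\ge0$, $\ \alpha,\eta\in(0,1)$ and $k\ge k_1(r,\alpha,\eta)$. Let $A\subset RM(n,r)$ be an affine space of dimension at most $k$, and let $\phi:V\to[-1,1]$. Then the set*
$$G=\{g\in A:\ |\mathbb E_x\phi\chi_g|\ge\alpha\}$$
*is covered by at most $2^{\eta k}$ affine subspaces $B\subset A$, each satisfying*
$$\mu\big(Z(B)\cap\{\phi\ne0\}\big)\ge\alpha^2/16 .$$

Indeed, build a tree with root $C$ as follows. The children of a node $B$ are the subspaces given by Proposition 1 for $B$ and the functions $1_{S(B)}\phi$, $\phi\in\Phi$, with $\eta=\alpha^3/32$. The measure of $Z(B)$ grows by at least $\alpha^2/16$ at each generation. So the tree has at most $(1+k2^{\eta k})^{16/\alpha^2}\le2^{\alpha k}$ nodes for large $k$. A word of $B$ that violates the conclusion of Theorem 3 lies in a child of $B$. We can therefore take for $\mathcal B$ the set of all nodes.

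We shall use the next remark three times.

**Lemma 2.** *Suppose that each of at most $2^k$ words is served by a random object with probability at least $\pi$. Then some list of $\lceil(k+1)/\pi\rceil$ objects serves all of them.*

*Proof.* With that many independent objects, the expected number of words not served is at most $2^ke^{-k-1}<1$. ∎

We prove Proposition 1 by induction on $r$. For $r=0$ there are at most two words, and we take the singletons of $G$. Let $r\ge1$, and let $H_2$ be the binary entropy. Choose an integer $q$ so large that $\gamma=1024/(q\alpha^6)$ satisfies $\gamma\le1/8$ and $8H_2(4\gamma)\le\eta/8$. Put
$$\theta=\frac{\eta}{8q},\qquad\sigma=\frac{\theta\alpha^4}{256},\qquad\eta'=\frac{\sigma\eta}{4}.$$

For $a\in V$, the derivative $\partial_ag(x)=g(x)+g(x+a)$ maps $RM(n,r)$ linearly into $RM(n,r-1)$. Given an affine subspace $A'\subset A$, choose a set $W_a\subset V$ maximizing $\theta k\,\mu(W)-\rho_{\partial_aA'}(W)$. Comparing $W_a$ with $\emptyset$ and with $W_a\cup Y$, we get
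$$\rho_{\partial_aA'}(W_a)\le\theta k,\qquad \rho_{\partial_aA'}(Y)\ge\theta k\,\mu(Y)\quad\text{if }Y\cap W_a=\emptyset.\tag{4}$$
The sets $W_a$ depend on $A'$ but not on any particular word. Define
$$\phi_a(x)=1_{V-W_a}(x)\,\phi(x)\phi(x+a),\qquad\Delta_a(g)=\mathbb E_x\,\phi_a\,\chi_{\partial_ag}.$$
A word $g\in G\cap A'$ is *of the first kind* for $A'$ if $\mathbb E_a\Delta_a(g)\ge\alpha^2/2$. Otherwise it is *of the second kind*.

### 4.1 Case of the words of the first kind

For such a word, $\Delta_a(g)\ge\alpha^2/4$ for a proportion at least $\alpha^2/4$ of the directions $a$. By Lemma 2, a list of $\lceil4(k+1)/\alpha^2\rceil$ directions contains such an $a$ for every word of the first kind.

For each $a$ in the list, apply the induction hypothesis to $\partial_aA'$ and $\phi_a$, with parameters $\alpha^2/4$ and $\eta'$. It gives at most $2^{\eta'k}$ subspaces $B'\subset\partial_aA'$. The members of each $B'$ agree on a set disjoint from $W_a$, of measure at least $\alpha^4/256$. By (4), $B'$ has codimension at least $\sigma k$ in $\partial_aA'$. Its inverse image has the same codimension in $A'$.

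The words of the first kind are thus covered by $O(k)\,2^{\eta'k}$ subspaces of codimension at least $\sigma k$ in $A'$. Start from $A$ and repeat this in each subspace obtained. There are at most $1/\sigma$ generations. For large $k$ we get at most $2^{\eta k/2}$ subspaces $A'$ in all, and every $g\in G$ is of the second kind for one of them.

### 4.2 Case of the words of the second kind

Fix $A'$, and let $g$ be of the second kind for it. Put
$$u(x)=\mathbb E_a\,1_{W_a}(x)\,\phi(x+a)\chi_g(x+a),\qquad v(x)=\chi_g(x)u(x).$$
Then
$$\mathbb E_x\,\phi\chi_g u=(\mathbb E_x\phi\chi_g)^2-\mathbb E_a\Delta_a(g)\ge\alpha^2/2.\tag{5}$$
We shall approximate $u$ and $v$ using little information about $g$, and read $\chi_g$ from their signs.

Draw $y_1,\dots,y_q,a_1,\dots,a_q$ independently and uniformly in $V$, and put
$$\hat u(x)=\frac1q\sum_i1_{W_{x+y_i}}(x)\,\phi(y_i)\chi_g(y_i),\qquad
\hat v(x)=\frac1q\sum_i1_{W_{a_i}}(x)\,\phi(x+a_i)\chi_{\partial_{a_i}g}(x).$$
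For each $x$ these have means $u(x)$ and $v(x)$, and variances at most $1/q$. So with probability at least $1/2$,
$$\mathbb E_x(\hat u-u)^2+\mathbb E_x(\hat v-v)^2\le4/q.\tag{6}$$
By Lemma 2, $2k+2$ draws suffice to obtain (6) for all the words of the second kind.

For a given draw, $\hat u$ depends only on the $q$ bits $g(y_i)$. The function $\hat v$ depends only on the restrictions of $\partial_{a_i}g$ to $W_{a_i}$. By (4), there are at most $2^{q+q\theta k}$ possible pairs $(\hat u,\hat v)$.

From such a pair define
$$U=\{x:\ \phi(x)\ne0,\ |\hat u(x)|\ge\alpha^2/4\},$$
and let $w(x)$ be the sign of $\hat u(x)\hat v(x)$, taken as $+1$ when the product is zero. By (5) and (6),
$$\mathbb E_x1_{\{\phi\ne0\}}|\hat u|\ge\alpha^2/2-2/\sqrt q\ge3\alpha^2/8 .$$
Since $|\hat u|\le1$, it follows that $\mu(U)\ge\alpha^2/8$.

If $x\in U$ and $w(x)\ne\chi_g(x)$, then $|\hat v(x)-\chi_g(x)\hat u(x)|\ge\alpha^2/4$. But (6) gives $\mathbb E_x(\hat v-\chi_g\hat u)^2\le8/q$. These points therefore have measure at most $128/(q\alpha^4)\le\gamma\,\mu(U)$.

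We have obtained at most $(2k+2)2^{q+\eta k/8}$ pairs $(U,w)$. For each word of the second kind there is a pair such that $\chi_g=w$ on all but a proportion $\gamma$ of $U$.

### 4.3 End of the proof of Proposition 1

Fix a pair $(U,w)$ and draw $8k$ independent uniform points of $U$. Say that a point is *determined* if adding it to the sample does not increase the rank $\rho_A$.

Among $8k+1$ points, at most $k$ are not determined by the others. By symmetry, the expected proportion of undetermined points in $U$ is at most $1/8$. So at least half of $U$ is determined with probability at least $3/4$.

For a word $g$ attached to $(U,w)$, the signs $\chi_g$ and $w$ differ on at most $4\gamma\cdot8k$ points of the sample, with probability at least $3/4$. By Lemma 2, a list of $2k+2$ samples contains, for every such word, one sample with both properties.

On each of these samples there are at most $2^{8kH_2(4\gamma)}\le2^{\eta k/8}$ possible vectors of values. Prescribing the values defines an affine subspace $B\subset A$. Its members agree on all the determined points, so $\mu(Z(B)\cap U)\ge\alpha^2/16$.

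The total number of subspaces is at most
$$2^{\eta k/2}\,(2k+2)^2\,2^{q+\eta k/4},$$
which is less than $2^{\eta k}$ for large $k$. This proves Proposition 1 and Theorem 3. ∎

### 4.4 A corollary of Theorem 3

Let $A_C(s)$ be the number of words of $C$ of weight at most $(1-s)N/2$. Let $k(s)$ be the largest dimension of a subcode with at least $sN$ common zeros.

**Corollary 1.** *If $0<\alpha<s<1-\alpha$ and $k\ge k_0(r,\alpha)$, then*
$$\alpha\,2^{k(s+\alpha)}\le A_C(s)\le2^{k(s-\alpha)+\alpha k}.$$

*Proof.* Apply Theorem 3 with $\Phi=\{1\}$. A word with $\mathbb E_x\chi_g\ge s$ lies in a subspace $B\in\mathcal B$ with $\mu(Z(B))\ge s-\alpha$, so that $\dim B\le k(s-\alpha)$. Conversely, the mean of $\mathbb E_x\chi_g$ over a subcode $D$ is $\mu(Z(D))$. If this is at least $s+\alpha$, then $\mathbb E_x\chi_g\ge s$ for a proportion at least $\alpha$ of $D$. ∎

## 5 Proof of Theorems 1 and 2

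We work with the independent signs $z$ of Section 2.3, and write $z_x=b+\xi_x$.

### 5.1 Evaluation of the noise on a coset

**Lemma 3.** *For every affine subspace $B\subset C$,*
$$\mathbb E\max_{g\in B}\langle\xi,\chi_g\rangle\le\sum_{x\in S(B)}\beta_x .$$

*Proof.* Let $0=b_0<b_1<\dots<b_L$ consist of $0$ and the positive values of $\beta$. Put
$$U_j=\{x:\beta_x\le b_j\},\qquad T_j=S(B)\cap(U_j-U_{j-1}).$$
All codewords vanish on $U_0$ by Lemma 1(b), so the sets $T_j$ partition $S(B)$. Let $D$ be the direction of $B$, and let $D_j$ consist of the words of $D$ that vanish on $U_{j-1}$. Thus $D_1=D$ and $D_{L+1}=0$.

Let $I$ be used. A word of $D_j$ that vanishes on $I\cap T_j$ vanishes on $I\cap U_j$, hence on $U_j$. So $\dim D_j/D_{j+1}\le|I\cap T_j|$. Averaging over $I$ gives
$$|D_j/D_{j+1}|\le2^{p(T_j)}=e^{b_j^2|T_j|/2}.$$

For $g\in B$ put
$$M_j(g)=\max_{g'\in g+D_j}\ \sum_{x\in T_j\cup\dots\cup T_L}\xi_x\chi_{g'}(x),\qquad M_{L+1}=0.$$
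We show by descending induction that
$$\frac1{b_j}\ln\mathbb E\,e^{b_jM_j(g)}\le\sum_{i\ge j}b_i|T_i|.$$
The variable $M_j(g)$ is the maximum, over the cosets $g'+D_{j+1}\subset g+D_j$, of the sum of two independent terms, $\sum_{x\in T_j}\xi_x\chi_{g'}(x)$ and $M_{j+1}(g')$. Bounding the maximum of the exponentials by their sum, we obtain
$$\mathbb E\,e^{b_jM_j(g)}\le e^{b_j^2|T_j|}\,\max_{g'}\mathbb E\,e^{b_jM_{j+1}(g')}.$$
The function $s\mapsto s^{-1}\ln\mathbb Ee^{sM}$ is nondecreasing and $b_j<b_{j+1}$, so the induction goes through.

Jensen's inequality now gives $\mathbb EM_1(g)\le\sum_{x\in S(B)}\beta_x$. The contribution of $Z(B)$ is the same for all words of $B$ and has mean zero. ∎

**Proposition 2.** *Fix $\alpha\in(0,1)$, and let $\Phi$ be as in Theorem 3. With probability tending to 1, for every $g\in C$ there is a set $S\subset V$ such that*
$$|\mathbb E_x1_S\,\phi\chi_g|\le\alpha\quad(\phi\in\Phi),\qquad
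\langle\xi,\chi_g\rangle\le\lambda\big(\mathbb E_x1_Sh+\sqrt{2\alpha}\big).$$

*Proof.* Take $S=S(B)$, where $B$ is given by Theorem 3. By (3), the maximum in Lemma 3 exceeds its mean by $\sqrt{2\alpha}\,\lambda$ with probability at most $2^{-2\alpha k}$. There are at most $2^{\alpha k}$ subspaces $B$. ∎

### 5.2 Proof of Theorem 1(a). Decoding below the limit

Apply Proposition 2 with $\Phi=\{1\}$. Let $g\ne0$, and put $\omega=\mathbb E_x(1-\chi_g)$. Then $\omega\ge2^{1-r}$, and
$$\omega\ge\mathbb E_x1_S(1-\chi_g)\ge\mu(S)-\alpha .$$
Since $\langle\xi,1\rangle=o(\lambda)$ in probability, we have simultaneously for all $g\ne0$
$$\frac{\langle z,1\rangle-\langle z,\chi_g\rangle}{\lambda}\ \ge\ c\,\omega-h^*(\omega+\alpha)-\sqrt{2\alpha}-o(1)\ \ge\ 2^{1-r}\delta-2^{r/2}\alpha-\sqrt{2\alpha}-o(1).$$
For small $\alpha$ the right side is bounded below by a positive constant. By (2), $d(e,g)>d(e,0)$ for all $g\ne0$. ∎

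### 5.3 Existence of a close codeword

**Proposition 3.** *One has $\ \mathbb E\max_{g\in C}\langle z,\chi_g\rangle\ge\sum_x\max(b,\beta_x)-o(\lambda)$.*

*Proof.* Let $T=\{x:\beta_x>b\}$. If $T$ is empty, take $g=0$. We may thus assume that $T$ is not empty, which forces $b\to0$. Let $D$ be the subcode vanishing outside $T$. By Lemma 1, for $Y\subset T$,
$$\rho_D(Y)=\rho_C\big(Y\cup(V-T)\big)-\rho_C(V-T)\ge p(Y).\tag{7}$$
In particular $S(D)=T$. For a real vector $z$ put
$$M(z)=\max_{g\in D}\sum_{x\in T}z_x\chi_g(x).$$
It is enough to prove that $\mathbb EM(z)\ge\sum_{x\in T}\beta_x-o(\lambda)$.

*Reduction to uniform signs.* The function $M$ is convex, and invariant under $z\mapsto\chi_gz$ for $g\in D$. We can obtain $z$ from a uniform sign vector $z^0$ by replacing each entry by 1 with probability $b$. For every $g\in D$, Jensen's inequality and invariance give
$$\mathbb EM(z)\ge\mathbb EM\big((1-b)z^0+b\big)=\mathbb EM\big((1-b)z^0+b\chi_g\big).$$
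The mean of $\chi_g$ over $D$ is zero on $T$. By convexity again, $\mathbb EM(z)\ge(1-b)\,\mathbb EM(z^0)$. As $\sum_x\beta_x\le\lambda$, it remains to treat uniform signs.

*A change of probability.* Let $P$ be the uniform law on $\{\pm1\}^T$, and let $Q$ be the law of independent signs with means $\beta_x$. Put
$$L_g(z)=\prod_{x\in T}\big(1+\beta_xz_x\chi_g(x)\big),\qquad\Lambda=\frac1{|D|}\sum_{g\in D}L_g .$$
The density of $Q$ with respect to $P$ is $L_0$. Hence $Q(\mathcal E)=\mathbb E_P[\Lambda1_{\mathcal E}]$ for every event $\mathcal E$ invariant under $D$.

Fix $\alpha$ and apply Theorem 3 to $D$, with the single function $2^{-r}h^2$. Assign each word to one subspace $B$ that satisfies the conclusion for it, and let $G_B$ be the set of words assigned to $B$. For $g\in G_B$ write $L_g=L_BL'_g$, where $L_B$ is the product over $Y=T\cap Z(B)$ and $L'_g$ is the product over $S(B)$.

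Since $N\max\beta_x^3\to0$,
$$\ln L_B=\sum_{x\in Y}\beta_xz_x\chi_g(x)-\frac12\sum_{x\in Y}\beta_x^2+o(1).$$
Under $Q$ the first sum has mean at most $\sum_Y\beta_x^2$. We have $\sum_T\beta_x^2\le2k\ln2$, so by (3) this sum exceeds its mean by $2\sqrt\alpha\,k$ with probability at most $e^{-\alpha k/\ln2}$. Therefore, with $Q$-probability tending to 1, every $B\in\mathcal B$ satisfies
$$L_B\le2^{p(Y)}e^{3\sqrt\alpha\,k}\le\frac{|D|}{|B|}\,e^{3\sqrt\alpha\,k}.$$
The last inequality comes from (7), because the members of $B$ agree on $Y$.

For the other factor, the choice of $B$ gives
$$\mathbb E_QL'_g=\prod_{x\in S(B)}\big(1+\beta_x^2\chi_g(x)\big)\le\exp\sum_{x\in S(B)}\beta_x^2\chi_g(x)\le2^{2^{r+1}\alpha k}.$$
So $\sum_B|B|^{-1}\sum_{g\in G_B}L'_g$ has mean at most $2^{(1+2^{r+1})\alpha k}$ under $Q$.

We apply Markov's inequality to this sum, and note that $M(z)\ge\sum_Tz_x$. It follows that, for a constant $K$ depending only on $r$, the invariant event
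$$\mathcal E=\Big\{\Lambda\le e^{K\sqrt\alpha\,k},\quad M\ge\sum_{x\in T}\beta_x-\alpha\lambda\Big\}$$
has $Q(\mathcal E)\ge1/2$ for large $n$. Consequently $P(\mathcal E)\ge\frac12e^{-K\sqrt\alpha\,k}$.

*Concentration.* As in Frieze's argument [Fr], we compare this lower bound with (3). This gives
$$\mathbb E_PM\ge\sum_{x\in T}\beta_x-\alpha\lambda-\sqrt{2N\big(K\sqrt\alpha\,k+\ln2\big)}=\sum_{x\in T}\beta_x-O(\alpha^{1/4})\lambda .$$
Since $\alpha$ is arbitrary, the proposition follows. ∎

### 5.4 End of the proof of Theorems 1 and 2

When $c>2^{r/2}+1$, Theorem 1(a) shows that $d(e,C)=t$ with probability tending to 1, and Theorem 2 holds. So we may assume that $c$ is bounded.

Apply Proposition 2 with $1\in\Phi$, and put $Z=V-S$. For every $g\in C$,
$$\frac{\langle z,\chi_g\rangle}\lambda\le\mathbb E_x\big[c\,1_Z\chi_g+h\,1_S\big]+c\alpha+\sqrt{2\alpha}.\tag{8}$$
The bracket is at most $\max(c,h)$, and $\alpha$ is arbitrary. This is the upper bound for $\max_g\langle z,\chi_g\rangle$.

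By (3), this maximum is within $o(\lambda)$ of its mean with probability tending to 1. Proposition 3 therefore gives the matching lower bound. Together with (2), this proves the first statement of Theorem 2. The second is the case $b=0$, where $z=\chi_f$.

Finally, suppose that $c\le h^*-\delta$. By Lemma 1(d), $\mathbb E_x\max(c,h)\ge c+2^{-r}\delta$. Theorem 2 then gives $d(e,C)<t$ with probability tending to 1, which is Theorem 1(b). ∎

### 5.5 The coordinates that the decoder recovers

The proof also shows that $h(x)$ acts as a decoding limit for the single coordinate $x$.

**Corollary 2.** *Fix $\delta>0$, and put $Y_-=\{h\le c-\delta\}$ and $Y_+=\{h\ge c+\delta\}$. With $P_t$-probability tending to 1, every codeword $g$ closest to $e$ has weight $o(N)$ on $Y_-$, and weight $|Y_+|/2+o(N)$ on $Y_+$.*

*Proof.* By Theorem 1(a) we may again assume that $c$ is bounded. Take $\Phi=\{1,1_{Y_+}\}$ in Proposition 2. For a closest codeword, (2), (8) and Theorem 2 give
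$$\mathbb E_x\big[1_S(c-h)_++1_Z(h-c)_++c\,1_Z(1-\chi_g)\big]=O(\sqrt\alpha),$$
because this bracket is $\max(c,h)$ minus the bracket in (8).

Thus $S\cap Y_-$ and $Z\cap Y_+$ have measure $O(\sqrt\alpha/\delta)$. If $Y_-$ is not empty then $c\ge\delta$, and the same bound holds for the support of $g$ in $Z$. Finally $|\mathbb E_x1_{S\cap Y_+}\chi_g|\le\alpha$. We let $\alpha$ tend to 0. ∎

## 6 The error correction capability function

Following [HKL], let $t_C(\epsilon)$ be the largest $t$ such that $\epsilon_C(t)\ge\epsilon$. The function $\epsilon_C$ is nonincreasing [HKL, Lemma 2]. So Theorem 1 and Lemma 1(c) give, for every fixed $\epsilon\in(0,1)$,
$$N-2t_C(\epsilon)\sim h^*\lambda=N\sqrt{2\ln2\,\max_j\frac j{d_j}}\ .\tag{9}$$

### 6.1 Asymptotic optimality

A sequence of codes is *asymptotically optimal* if $N-2t_C(\epsilon)\sim\lambda$ for every fixed $\epsilon\in(0,1)$. We can now answer the question of the introduction.

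**Theorem 4.** *Let $r$ be fixed, and let $C\subset RM(n,r)$ be linear codes with $k\to\infty$. Let $f$ be a uniformly random Boolean function. The following statements are equivalent.*

1. *The sequence is asymptotically optimal.*
2. *$(N-2d(f,C))/\lambda\to1$ in probability.*
3. *$(N-2d(f,C))/(N-2t_C(1/2))\to1$ in probability.*
4. *$d_j/N\ge(1-o(1))\,j/k$, uniformly for $1\le j\le k$.*

*They hold whenever the automorphism group of $C$ is transitive on $V$ or on $V-\{0\}$.*

*Proof.* By (9) and Lemma 1(c), statements 1 and 4 both say that $h^*\to1$. By Theorem 2, statement 2 says that $\bar h\to1$, and statement 3 says that $\bar h/h^*\to1$.

We have $1=\mathbb E_xh^2\le h^*\bar h$. By Lemma 1(d), we also have $2(1-\bar h)=\mathbb E_x(h-1)^2\ge2^{-r}(h^*-1)^2$. Hence
$$\frac1{h^*}\le\bar h\le1-2^{-r-1}(h^*-1)^2,$$
and the four statements are equivalent.

The point $p$ is unique, so it is invariant under the automorphisms. In the transitive cases it is constant on $V-\{0\}$. By Lemma 1(d) this constant is its maximum for large $n$, so $(h^*)^2\le N/(N-1)$. ∎

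### 6.2 Examples

For $C=RM(n,r)$ we have $h=1$. We recover the limit of [DR] and, in probability, the nonlinearity of [Sc].

Theorem 4 applies equally to every subcode invariant under translations, and to every extended cyclic subcode, provided that $k\to\infty$. The latter include the codes
$$\Big\{x\mapsto\mathrm{Tr}\sum_{d\in E}a_dx^d\ :\ a_d\in\mathbb F_{2^n}\Big\},$$
where $E$ is any nonempty set of positive exponents with at most $r$ ones in their binary expansion. No bound on the size of the exponents is needed.

The two quantities can differ. Take $C=RM(n,1)+x_1x_2RM(n,1)$. This code is the direct sum of the restrictions of $RM(n,1)$ to $\{x_1x_2=1\}$ and to its complement, of dimensions $n-1$ and $n+1$. Its automorphism group is transitive on each of these two sets. So $h^2$ tends to $2$ on a quarter of the coordinates, and to $2/3$ on the others. Therefore
$$\frac{N-2t_C(\epsilon)}\lambda\to\sqrt2,\qquad\frac{N-2d(f,C)}\lambda\to\frac{\sqrt2+\sqrt6}4 .$$

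**Remark.** Some restriction on the order is necessary. The code of all functions of the first $j$ variables has dimension $k=2^j$, order $\log_2k$ and profile $h=1$. Here $N-2d(f,C)$ is the sum of the absolute values of $k$ independent random walks of length $N/k$. When $k$ and $N/k$ tend to infinity it is equivalent to $\lambda/\sqrt{\pi\ln2}$, so Theorem 2 fails. We do not know whether our results extend to all orders $r=o(\log k)$.
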